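# SUBSET ESTIMATORS OF NORMAL LOCATION: FULL EFFICIENCY WITH HIGH BREAKDOWN POINT, AND A SQUARE ROOT THRESHOLD

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $X=(x_1,\ldots,x_n)$ consist of $n$ observations in $\mathbb R^p$, and let $h<n$. One way to guard against outliers is to give a score $s(H)$ to every subsample $H$ of $h$ points, and to compute the estimate from the best subsample alone:

$$T(X):=t(H),\quad\text{where $H$ minimizes } s(H). \tag{1.1}$$

Here $s$ and $t$ are measurable symmetric functions of $h$ points. They may depend on $n$, but they do not see the other $n-h$ observations. Ties go to the first of the tied index sets in some fixed list. If $T$ is translation equivariant, we call it a *subset estimator* of size $h$.

Rousseeuw (1985) introduced two such estimators. For the MVE, $s$ and $t$ are the volume and the center of the smallest ellipsoid around $H$. For the MCD, $t$ is the mean $\bar x_H$ and $s$ is the determinant $D(H)$ of the covariance matrix $V(H)$. With $h=[n/2]+1$, both have breakdown point $([n/2]-p+1)/n$ at samples in general position. That is, one must replace this fraction of the data to carry the estimate beyond all bounds.

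We measure accuracy at samples from $P=N(0,I_p)$, by the risk $R(T):=E\|T\|^2$ and the efficiency $p/(nR(T))$. As $T-\bar x$ is translation invariant, it is independent of $\bar x$, so that

$$R(T)=\frac pn+E\|T-\bar x\|^2. \tag{1.2}$$

We call the last term the *excess risk*.

Both of Rousseeuw's estimators are inefficient, as he showed for $p=1$. The MVE converges at the rate $n^{-1/3}$ (Davies 1992). If $h/n\to\gamma$, the MCD has asymptotic covariance matrix $I_p/e(\gamma)$, where

$$e(\gamma):=\frac1p\int_{\|x\|\le r}\|x\|^2\,dP(x),\qquad P(\|x\|\le r)=\gamma \tag{1.3}$$

(Butler, Davies and Jhun 1993; Croux and Haesbroeck 1999). The value $e(\frac12)$ is 7.1 % for $p=1$ and 15.3 % for $p=2$. Later criteria based on ranks or on trimmed likelihoods have not removed this weakness (Hössjer 1994; Hadi and Luceño 1997; Roelant, Van Aelst and Willems 2009). The usual remedy is to go back to the whole sample in a second stage (Rousseeuw 1985, Remark 6; Lopuhaä 1992), and thereby to leave the class (1.1).

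We ask how far one can get by changing only the criterion. Let $h\le(1-\varepsilon)n$ for a fixed $\varepsilon>0$. The answer has three parts.

(i) For fixed $p$ and $h\ge\sqrt n$, the smallest excess risk is of exact order $1/h^2$. This order is attained by an affine equivariant estimator that differs from the MCD only in that $D(H)$ is multiplied by a bounded affine invariant factor. For $h=[n/2]+1$, its breakdown point is at least that of the MCD, and it wastes only a bounded number of observations. If moreover $p=1$ and $n$ is large, *the mean of the selected half has smaller risk than the mean of $n-3$ observations* (Propositions 2.1, 3.1 and 3.2).

(ii) For fixed $p$, the efficiency can tend to 1 if and only if $h/\sqrt n\to\infty$, and it must tend to 0 if $h/\sqrt n\to0$. When $p\le h$ grows with $n$, the threshold for full efficiency is $\sqrt{np}$, up to powers of $\log n$ (Propositions 2.1, 3.2, 3.3 and 4.1).

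(iii) For fixed $p$, an estimator that discards all but $o(\sqrt n)$ of the points in a region of probability $\alpha$ has limiting efficiency at most $1-e(\alpha)$, and this bound is sharp. Among estimators that keep the central points, none is asymptotically more efficient than the MCD (Section 4).

The criteria in (i) and (ii) come from an existence proof. They are very irregular, and we do not propose them for practical use.

**Remark 1** The half whose mean lies nearest to $\bar x$ is not of the form (1.1), because its score depends on all the data. Neither are the subsets of Ma et al. (2018) and Barak-Pelleg and Berend (2026), which are chosen with knowledge of the parameter.

## 2. LOWER BOUNDS

We use only one property of (1.1):

> If two samples differ only in their $i$-th point, and this point is selected in neither, then they yield the same estimate. (2.1)

Indeed, both selected sets are then the best among those not containing $i$. This resembles the stability of a compression scheme (Bousquet et al. 2020). Our use of it is modelled on the bound for the average sensitivity of Boolean formulas of small width (Boppana 1997).

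We also need an estimate for partial sums. For independent $x_i$ with law $P$, there is a random variable $W\ge0$ with $\Pr(W>w)\le e^{-w^2/2}$ such that for all nonempty index sets $J$

$$\Big\|\sum_{i\in J}x_i\Big\|\le 2|J|\sqrt{\log(en/|J|)}+\sqrt{|J|}\,(\sqrt p+W). \tag{2.2}$$

This follows by adding the bound $P(\|x\|>\sqrt p+u)\le e^{-u^2/2}$ over the at most $(en/j)^j$ sets of size $j$, and then over $j$.

**Proposition 2.1** If $p\le h\le(1-\varepsilon)n$, every subset estimator of size $h$ satisfies

$$R(T)\ \ge\ \frac pn+c\,\max\Big\{\frac{p}{h^2+n},\ \frac{p^2}{h^2\log(en/h)}\Big\},$$

where $c>0$ depends only on $\varepsilon$.

**Proof** We may assume that the risk is finite. We treat two cases together.

(a) Put $d=1$, let $N$ and $u_i$ be the $j$-th coordinates of $T-\bar x$ and $x_i$, and let $\varphi=\Phi-\frac12$, where $\Phi$ is the standard normal distribution function.

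(b) Put $d=p$, $N=T-\bar x$, $u_i=x_i$ and $\varphi(u)=u$.

Take any $\delta>2(E\|N\|^2)^{1/2}/\varepsilon$, and let $g$ be the nearest point projection on the ball of radius $\delta$ around the origin of $\mathbb R^d$. Let $x_1',\ldots,x_n'$ be an independent sample, let $X^i$ be $X$ with $x_i$ replaced by $x_i'$, and put $N^i:=N(X^i)$ and $z_i:=\varphi(u_i)-\varphi(u_i')$.

Denote by $J$ the set of all $i$ that are selected in $X$ or in $X^i$. Then $E|J|\le2h$. Given the other observations, these two selections of $i$ are independent and equally likely. By Jensen's inequality, the average of $\Pr(i\notin J)$ over $i$ is therefore at least $(1-h/n)^2\ge\varepsilon^2$. By Chebyshev's inequality, the events

$$A_i:=\{i\notin J,\ \|N\|\le\delta,\ \|N^i\|\le\delta\}$$

have average probability at least $\varepsilon^2/2$.

Exchanging $x_i$ and $x_i'$ preserves the event $i\notin J$, so

$$E[g(N)^tz_i;\ i\notin J]=\tfrac12E[(g(N)-g(N^i))^tz_i;\ i\notin J].$$

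For $i\notin J$, property (2.1) gives $N-N^i=-(u_i-u_i')/n$. As $g$ is monotone, the last integrand is nonpositive, and on $A_i$ it equals $-(u_i-u_i')^tz_i/n$. In case (a) the variable $(u_i-u_i')^tz_i/d$ has a fixed law on $(0,\infty)$, and in case (b) it is distributed as $2\chi_p^2/p$. In either case it exceeds some $c_1(\varepsilon)>0$ with probability at least $1-\varepsilon^2/4$. Because $E[g(N)^t\varphi(u_i')]=0$, summation over $i$ yields

$$E\Big[g(N)^t\sum_i\varphi(u_i)\Big]\le\delta\,E\Big\|\sum_{i\in J}z_i\Big\|-c_2d,\qquad c_2:=c_1\varepsilon^2/8. \tag{2.3}$$

In case (a) the left side is at least $-\delta\sqrt n$, and $|z_i|\le1$. Hence $\delta\ge c_2/(2h+\sqrt n)$. Summing the resulting bounds on $EN^2$ over the coordinates gives the first term of the maximum.

In case (b) the left side vanishes, as $N$ is independent of $\bar x$. Apply (2.2) to the $z_i/\sqrt2$. The function $j\sqrt{\log(en/j)}$ is increasing and concave on $[0,n]$, and $p\le h$, so $E\|\sum_Jz_i\|\le Ch\sqrt{\log(en/h)}$. Now (2.3) gives the second term. □

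## 3. EFFICIENT HIGH-BREAKDOWN ESTIMATORS

Our estimators have criteria of the form

$$s(H)=\omega(H)D(H),\qquad \omega\text{ affine invariant},\quad 1/L\le\omega\le L, \tag{3.1}$$

for a constant $L$. The function $t$ will be affine equivariant, with $\|t(H)-\bar x_H\|\le3\operatorname{diam}(H)$. Rousseeuw's breakdown argument is not affected by the factor $\omega$.

**Proposition 3.1** Every such estimator is affine equivariant. At samples in general position, its breakdown point is at least $\min(n-h+1,\,h-p)/n$.

**Proof** An affine transformation multiplies all scores by the same positive number, which gives the equivariance. Now replace at most $\min(n-h,\,h-p-1)$ points. Some subsample consists of original points only, so by (3.1) the selected $H$ has bounded determinant. It also contains $p+1$ original points, so the smallest eigenvalue of $V(H)$ is bounded away from zero. Hence the largest eigenvalue is bounded, and so is $\operatorname{diam}(H)$. As $H$ contains an original point, $t(H)$ is bounded. □

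The construction rests on the following identity. Let $b_i\ge0$ be finitely many numbers, and attach independent standard Gumbel variables $\Gamma_S$ to all sets $S$ of indices. Then

$$\max_S\Big\{\Gamma_S+\sum_{i\in S}\log(e^{b_i}-1)\Big\}=\sum_ib_i+\Gamma, \tag{3.2}$$

where $\Gamma$ is again standard Gumbel. Moreover, the maximizing set contains the indices $i$ independently, with probabilities $1-e^{-b_i}$. To see this, put $w_S:=\prod_{i\in S}(e^{b_i}-1)$. The $e^{-\Gamma_S}/w_S$ are independent exponential variables with rates $w_S$, and these rates add up to $\exp\sum_i b_i$.

Thus the score of one set, of expected size at most $\sum_i b_i$, reveals the sum of *all* the $b_i$ up to an error of order 1. Identity (3.2) is the Gumbel-max method (see Hazan and Jaakkola 2012). The idea of certifying a large count by exhibiting an object with a rare label is that of Goldwasser and Sipser (1986). O'Donnell and Wimmer (2007), following Talagrand (1996), used random sets of about $\sqrt n$ variables in a related way to approximate the majority function.

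We have to make this device affine invariant, remove its randomness, and express it by a single criterion. Fix $k$ with $p+2\le k\le h$. A *search* on a set $Y$ of points proceeds as follows.

*Step 0.* Some $k$-subsets are marked. Choose the marked $G\subset Y$ with the smallest $D(G)$. Transform all points $x_i$ affinely to points $y_i$, in such a way that $G$ gets mean $0$ and covariance matrix $I_p$. The axes are fixed by Gram–Schmidt orthogonalization of the $p$ points of $G$ with the largest Mahalanobis distances, in decreasing order. The $y_i$ are then affine invariant.

*Steps $l=1,\ldots,m$.* Choose a label $v$ from a finite list and a set $S\subset Y\setminus G$ so as to maximize

$$c_{l,v}+\Gamma_{l,v,S}+\sum_{i\in S}\log\big(e^{b_{l,v}(y_i)}-1\big). \tag{3.3}$$

The $b_{l,v}\ge0$ are given functions, and the numbers $c_{l,v}$ may depend on the labels chosen earlier. Call the maximum $M_l$.

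The search fails if there is no marked set or if some choice is not unique. Otherwise it computes a point from the labels and the $M_l$, and transforms it back to a point $\hat\theta(Y)$ in the original coordinates. The union of $G$ and the chosen sets $S$ is called the *core*. A *best completion* is an $h$-subset of $Y$ that contains the core and, subject to this, has its mean nearest to $\hat\theta(Y)$ in the $y$-coordinates.

We take either $t(H)=\bar x_H$, or $t(H)=\hat\theta(H)$ (and $\bar x_H$ in case of failure). The second choice is only made when $\hat\theta$ always has norm at most 2 in the $y$-coordinates. Both choices satisfy the condition on $t$ stated after (3.1).

In the *ideal search* on $X$, each $k$-subset is marked with probability $n/\binom nk$ and the $\Gamma_{l,v,S}$ are standard Gumbel, all independently of each other and of $X$. It fails with probability at most $e^{-n}$. Note that if a fixed $k$-subset lacks some property with probability $\beta$, then all marked sets have it with probability at least $1-n\beta$.

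**Lemma 3.1** Suppose that, on an event $\mathcal A$ of probability at least $1-n^{-9}$, the ideal search on $X$ succeeds, its core has at most $h$ points, and

$$2D(H)/L<D(G)<LD(H)/2\quad\text{for all $h$-subsets $H$ of $X$}. \tag{3.4}$$

Suppose also that on $\mathcal A$ every best completion satisfies $\|t(H)-\bar x\|\le Z$. Then there is a nonrandom subset estimator of the form (3.1) with excess risk at most $E[Z^2;\mathcal A]+Cn^{-3}$, where $C$ is an absolute constant.

**Proof** Divide the real line into short cells of equal length. Draw a random table which assigns to every cell one mark and, for each pair $(l,v)$, one Gumbel variable, independently and with the laws above. Give $G$ the mark of the cell containing its largest Mahalanobis distance, leaving it unmarked if its standardization is undefined. Read $\Gamma_{l,v,S}$ from the cell containing $\sum_{i\in S}\|y_i\|^2$. Every table then defines an affine invariant search on all finite sets of points.

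The squared Mahalanobis distances $d_i(G)$, $i\in G$, are distinct rational functions of $X$. Indeed, by moving any one point of $G$ we can make $d_i(G)$ vanish without making the other distances in $G$ vanish. So these numbers are almost surely distinct. For each $G$, the same holds for the sums $\sum_{i\in S}\|y_i\|^2$ with $S\subset X\setminus G$. If the cells are short enough, then with probability at least $1-n^{-9}$ no two numbers of the same family share a cell. Given such an $X$, the search with the random table has the law of the ideal search.

For a set $H$ of $h$ points, run the search on $H$ itself. If it fails, put $s_0(H):=\infty$. Otherwise let $a_l:=-M_l$ for $l\le m$, let $a_{m+1}$ be the distance from $\bar x_H$ to $\hat\theta(H)$ in the $y$-coordinates, and put

$$s_0(H):=D(G)\exp\sum_{l=1}^{m+1}\eta^l\arctan a_l,\qquad 0<\eta\le\tfrac14,$$

where $G$ is the set chosen within $H$. The exponential factor lies between $\frac12$ and 2. Let $s(H)$ be $s_0(H)$ truncated to the interval $[D(H)/L,\,LD(H)]$. This criterion is of the form (3.1).

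Suppose that the search on $X$ has the properties required on $\mathcal A$. If $H$ contains the core of $X$, the search on $H$ makes the same choices, because each optimum is still available. If it does not, the search on $H$ either fails or obtains a strictly worse value at the first step where it deviates. For small enough $\eta$, the minimizers of $s_0$ are therefore the best completions. By (3.4), truncation leaves their scores unchanged and keeps all other scores larger. We fix $\eta$ so that it is small enough except with probability $n^{-9}$.

On the exceptional events, of total probability at most $3n^{-9}$, we use $\|T-\bar x\|\le C\max_i\|x_i\|$ and $E\max_i\|x_i\|^4\le Cn^2$. By the Cauchy–Schwarz inequality they contribute at most $Cn^{-3}$. The asserted bound thus holds on average over the tables, and hence for some table. □

**Remark 2** Ties can be given probability zero. The $D(H)$ are almost surely distinct, so by Fubini's theorem it suffices to replace $\omega$ by $\omega^\beta$, for almost any $\beta<1$ close enough to 1. Averaging over the remaining ties makes $T$ permutation invariant everywhere.

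For $\lambda\ge0$, put

$$F(\lambda):=\int e^{-\lambda\|x\|_1}dP(x)=\big(2e^{\lambda^2/2}\Phi(-\lambda)\big)^p.$$

**Proposition 3.2** Fix $p$ and $\varepsilon>0$, let $n^\varepsilon\le h\le(1-\varepsilon)n$, and define $\lambda$ by $F(\lambda)=1-h/n$. There are criteria (3.1) for which the mean of the selected points satisfies

$$R(T)\le\frac pn+(1+o(1))\,\frac{p\,\pi^2}{3\lambda^2n^2}=\frac pn+O(h^{-2}).$$

If $h\ge\varepsilon n$, the constant $L$ can be taken independent of $n$.

**Proof** Below, $c$ and $C$ depend only on $p$ and $\varepsilon$, and all claims about the sample hold with probability $1-O(n^{-10})$. The derivative of $F$ is continuous and negative on $[0,\infty)$, so $ch\le\lambda n\le Ch$. Fix small $\rho,\delta>0$, and put $\mu:=(1-\delta)\lambda$ and $k:=\lceil\sqrt h\rceil$.

We use $2p$ steps with one label each, with $c_{l,v}=0$ and with the functions $b(y)=\mu(\pm y^j)_+$, $j=1,\ldots,p$. Call the maxima $M_j^\pm$, and let $\hat\theta$ have the $y$-coordinates $(M_j^+-M_j^-)/(\mu n)$. Since $\sum_{i\in G}y_i=0$, identity (3.2) gives

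$$\frac{M_j^+-M_j^-}{\mu n}=\bar y^j+\frac{\xi_j}{\mu n}. \tag{3.5}$$

Given $X$ and $G$, the $\xi_j$ are differences of independent Gumbel variables, so they are logistic with mean 0 and variance $\pi^2/3$.

We have $\max_i\|x_i\|\le\log n$, and all marked sets satisfy $\|\bar x_G\|+\|V(G)-I_p\|\le k^{-1/4}$. Hence there is an orthogonal matrix $U$ with $\|y_i-Ux_i\|\le Ck^{-1/4}\log n$ for all $i$. It also follows that

$$\|\hat\theta-\bar x\|\le(1+o(1))\|\xi\|/(\mu n),\qquad\hat\theta=o(1).$$

Next we examine the core. Given $X$ and $G$, the points outside $G$ enter it independently, with probabilities $\tau(y_i)$, where $\tau(y):=1-e^{-\mu\|y\|_1}$. For $f(x)=1$ and $f(x)=x^j$, we claim that

$$\sum_{i\in\text{core}}f(x_i)=n\int f(x)\tau(Ux)\,dP(x)+o(h). \tag{3.6}$$

There are four error terms, which we bound up to powers of $\log n$. The points of $G$ contribute $k$. The conditional fluctuation is $\sqrt h$, by Bernstein's inequality. Replacing $y_i$ by $Ux_i$ costs $hk^{-1/4}$. Passing from the sum to the integral costs $\lambda\sqrt n$, uniformly in $U$, by Bernstein's inequality on a $1/n$-net of the orthogonal group. As $h\ge n^\varepsilon$, this proves (3.6).

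The integral equals $1-F(\mu)$ for $f=1$, and vanishes by symmetry for $f=x^j$. The number $\nu:=h-|\text{core}|$ of free places thus satisfies $c\delta h\le\nu\le C\delta h$. To obtain the mean $\hat\theta$, we would have to fill them with points whose average is

$$z:=\frac1\nu\Big(h\hat\theta-\sum_{i\in\text{core}}x_i\Big)=o(1).$$

Each of the $2^p$ cubes $\{x:\rho\le\pm x^j\le2\rho\text{ for all }j\}$ contains at least $c\rho^pn$ points outside the core, because $\tau$ is bounded away from 1 on bounded sets. Take $\delta$ so small that this exceeds $\nu$. Add $\nu$ points one by one, each from the cube whose signs are opposite to those of the current sum of the $x_i-z$ over the added points. Every coordinate of this sum stays in $[-3\rho,3\rho]$. So some completion has its mean within $3\rho\sqrt p/h$ of $\hat\theta$, and we may apply Lemma 3.1 with

$$Z=(1+o(1))\Big(\frac{\|\xi\|}{\mu n}+\frac{3\rho\sqrt p}{h}\Big).$$

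Letting $\rho$ and $\delta$ tend to zero slowly enough gives the bound on the risk.

It remains to choose $L$. All determinants are almost surely positive, so (3.4) holds with the required probability for some $L=L_n$. Now let $h\ge\varepsilon n$. The eigenvalues of every $V(H)$ are at most $\sum_i\|x_i\|^2/(h-1)\le C$. By the Vapnik–Chervonenkis inequality, no slab of a sufficiently small fixed width holds more than $h/2$ points, so these eigenvalues are also at least $c$. As $D(G)\to1$, a fixed $L$ suffices. □

**Remark 3** For $p=1$ and $h=[n/2]+1$ we have $F(1.05)=0.5097\ldots>\frac12$. Hence $\lambda>1.05$ for large $n$, and $\pi^2/(3\lambda^2)<2.99$. (The limit is about 2.8.) Therefore $R(T)<1/(n-3)$ for large $n$, while the breakdown point tends to 50 %.

For $h=o(n)$, the bound on the excess risk in Proposition 3.2 is asymptotic to $\frac{2\pi}3p^3/h^2$. The next construction shows that the power $p^2$ of Proposition 2.1 is the right one.

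**Proposition 3.3** There is an absolute constant $C$ such that, whenever $C(p+\log n)\le h<n$, some estimator of the type in Proposition 3.1 satisfies

$$R(T)\le\frac pn+C\,\frac{(p+\log n)^2\log n}{h^2}.$$

**Proof** Put $q:=p+\log n$. The $C_j$ below are large absolute constants, and each of the exceptional events has probability $O(n^{-10})$.

Take $k:=\lceil C_1q\rceil\le h/2$. By the usual concentration bounds for normal samples, $\|\bar x\|\le\frac14$, and all marked sets have $\|\bar x_G\|\le\frac14$ and eigenvalues of $V(G)$ in $[\frac12,2]$. Thus $\|\bar y\|\le1$. With $K:=C_2\sqrt{\log n}$, inequality (2.2) gives $\|\sum_Jy_i\|\le2p+K|J|$ for all $J$. Applying this to $J=\{i\notin G:v^ty_i<-K\}$, we find for every unit vector $v$

$$\sum_{i\notin G}(K+v^ty_i)_+=(n-k)K+n\,v^t\bar y+\zeta_v,\qquad0\le\zeta_v\le2p. \tag{3.7}$$

The labels are at most $6^p$ unit vectors, chosen such that each unit vector has inner product at least $0.9$ with one of them. Put $r_l:=(2/3)^{l-1}$ and $\lambda_l:=C_3q/(nr_l)$. We carry out step $l$ as long as $r_l\ge24C_3qK/h$. Starting from $\theta_1:=0$, we use

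$$b_{l,v}(y):=\lambda_l(K+v^ty)_+,\qquad c_{l,v}:=-\lambda_ln\,v^t\theta_l,$$

and put $\theta_{l+1}:=\theta_l+\frac12r_lv$ for the chosen label $v$. Let $\hat\theta$ have the $y$-coordinates $\theta_{m+1}$, whose norm is always at most $\frac32$, and take $t(H)=\hat\theta(H)$.

By (3.2) and (3.7), the maximum of (3.3) over $S$ equals

$$\lambda_ln\,\big(v^t(\bar y-\theta_l)+\epsilon_{l,v}\big)$$

plus a term not depending on $v$. Here $|\epsilon_{l,v}|\le2p/n+|\Gamma_{l,v}|/(\lambda_ln)$, with standard Gumbel $\Gamma_{l,v}$. There are at most $n6^p$ of these variables, so all of them are at most $C_3q/200$ in absolute value. Hence $|\epsilon_{l,v}|\le r_l/100$.

Suppose that $d:=\|\bar y-\theta_l\|\le r_l$, as is true for $l=1$. The chosen label has $v^t(\bar y-\theta_l)\ge0.9d-0.02r_l$, and so

$$\|\bar y-\theta_{l+1}\|^2\le d^2-0.9\,d\,r_l+0.27\,r_l^2\le0.37\,r_l^2\le r_{l+1}^2.$$

By induction, $\|\hat\theta-\bar x\|\le\sqrt2\,r_{m+1}\le34\,C_3qK/h=:Z$.

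For each $(l,v)$, the size of the maximizing set is a sum of independent indicators. By (3.7), its mean is at most $2C_3qK/r_l$. By Chernoff's inequality, all these sizes are at most $4C_3qK/r_l$. The latter bounds form a geometric series with sum at most $h/2$, so the core has at most $h$ points. We choose $L$ large enough for (3.4) and apply Lemma 3.1. □

## 4. A PARTICULAR CASE: TRIMMING A REGION

The estimator of Proposition 3.2 selects some points from every part of the sample, whereas the MVE and the MCD discard a whole region. Fix $p$. We say that a sequence of subset estimators *neglects* a Borel set $B$ if the expected number of selected points in $B$ is $o(\sqrt n)$.

**Proposition 4.1** If a sequence of subset estimators neglects a set $B$ with $P(B)>0$, then

$$\limsup_{n\to\infty}\frac{p}{nR(T)}\le1-\frac1p\int_B\|x-m_B\|^2\,dP(x), \tag{4.1}$$

where $m_B$ is the mean of $P(\cdot\,|B)$.

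**Proof** Fix a coordinate $j$, and put $Y:=\sqrt n\,T^j$, $\varphi(x):=(x^j-m_B^j)1_B(x)$ and $v_j:=\int\varphi^2dP$. Let $g(y):=M\sin(y/M)$. Differentiating with respect to the location parameter and using equivariance, we obtain

$$E\,g'(Y)=E\Big[g(Y)\,n^{-1/2}\sum_ix_i^j\Big]. \tag{4.2}$$

Let $\varphi_0$ be a bounded function with mean zero that vanishes outside $B$. Put $x_i':=x_i$ if $x_i\notin B$, and otherwise draw $x_i'$ independently from $P(\cdot\,|B)$. Define $J$ as in Section 2, and let $z_i:=\varphi_0(x_i)-\varphi_0(x_i')$. By (2.1) and the exchangeability of $x_i$ and $x_i'$, we have $E[g(Y)z_i;\,i\notin J]=0$. Also $E[g(Y)\varphi_0(x_i')]=0$. Hence

$$|E[g(Y)\varphi_0(x_i)]|\le4M\|\varphi_0\|_\infty\Pr(x_i\text{ is selected and lies in }B).$$

It follows that $E[g(Y)n^{-1/2}\sum_i\varphi_0(x_i)]\to0$. By approximation in $L_2(P)$, the same holds for $\varphi$.

Up to $o(1)$, we may therefore replace $x_i^j$ in (4.2) by $x_i^j-\varphi(x_i)$, which has mean 0 and variance $1-v_j$. As $g'(y)\ge1-y^2/(2M^2)$ and $|g(y)|\le|y|$, this gives

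$$1-\frac{EY^2}{2M^2}\le\big((1-v_j)\,EY^2\big)^{1/2}+o(1).$$

Since $M$ is arbitrary, $\liminf EY^2\ge1/(1-v_j)$. Sum over $j$ and use the convexity of $1/(1-v)$. □

Three choices of $B$ are of interest.

(a) If $h=o(\sqrt n)$, we can take $B=\mathbb R^p$, so the efficiency tends to 0.

(b) Suppose that the exterior of every central ball of probability greater than $\gamma$ is neglected. Then the limiting efficiency is at most $e(\gamma)$, which is the asymptotic efficiency of the MCD.

(c) Suppose that sets of probability arbitrarily close to $\alpha$ are neglected. For any $m$, the variable $\|x-m\|^2$ is stochastically at least as large as $\|x\|^2$. Among sets of a given probability, the integral in (4.1) is therefore smallest for the central ball. So the limiting efficiency is at most $1-e(\alpha)$.

The last bound is attained by keeping the *most* dispersed subsample.

**Proposition 4.2** Let $h/n\to1-\alpha$ with $0<\alpha<1$, and let $T$ be the mean of the $h$ points that maximize $\sum_H\|x_i-\bar x_H\|^2$. Then $T$ neglects every central ball of probability less than $\alpha$, and its efficiency tends to $1-e(\alpha)$.

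**Proof** Let $\theta^*$ minimize $Q(\theta):=\max_H\sum_H\|x_i-\theta\|^2$. Let $H_0$ consist of $h$ points farthest from $\theta^*$, and let $\rho$ be the smallest of their distances to $\theta^*$. Almost surely no sphere contains more than $p+1$ observations. As 0 is a subgradient of $Q$ at $\theta^*$, it follows that $\|\bar x_{H_0}-\theta^*\|\le b:=(p+1)\rho/h$. Comparing the selected set $H$ with $H_0$, we get

$$\sum_{i\in H}\|x_i-\theta^*\|^2-h\|T-\theta^*\|^2\ge Q(\theta^*)-hb^2.$$

Hence $\|T-\theta^*\|\le b$. Exchanging a point of $H\setminus H_0$ for one of $H_0\setminus H$ also shows that all selected points satisfy $\|x_i-\theta^*\|^2\ge\rho^2-hb^2$.

The function $Q(\theta)-h\|\theta\|^2$ is convex, so $\|\theta^*\|$ is at most the norm of the mean of the $h$ points farthest from the origin. Conditioning on the $\|x_i\|$ gives $E\|\theta^*\|^4=O(n^{-2})$. Since $h\rho^2\le Q(0)\le\sum_i\|x_i\|^2$, the variables $n\|T\|^2$ are uniformly integrable.

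Let $r$ be the radius of the central ball of probability $\alpha$. The number $\rho$ lies within $\|\theta^*\|$ of the $h$-th largest of the $\|x_i\|$. Hence $\Pr(\|\theta^*\|+|\rho-r|>\delta)=O(n^{-2})$ for every $\delta>0$, which proves the first assertion.

The functions $\psi_{\theta,a}(x):=(x-\theta)1\{\|x-\theta\|>a\}$, with $(\theta,a)$ near $(0,r)$, form a Donsker class and depend continuously on $(\theta,a)$ in $L_2(P)$. Their expectation is $-(1-e(\alpha))\theta+o(\|\theta\|)$ as $(\theta,a)\to(0,r)$. Because $\sum_i\psi_{\theta^*,\rho}(x_i)$ is bounded in probability,

$$\sqrt n\,T=\frac{1}{1-e(\alpha)}\;n^{-1/2}\sum_ix_i\,1\{\|x_i\|>r\}+o_P(1).$$

The limiting covariance matrix is $I_p/(1-e(\alpha))$, and uniform integrability finishes the proof. □

**Remark 4** For $p=1$ and $h=[n/2]+1$ there are thus three sharp ceilings on the efficiency. It is at most 7.1 % if the central half is kept, at most 92.9 % if some region of probability $\frac12$ is discarded, and 100 % without restriction. The estimator of Proposition 4.2 is not robust and serves only to show sharpness, whereas the first and the third ceiling are reached with a 50 % breakdown point. We have not determined the best constant in the excess risk $1/h^2$, nor closed the logarithmic gap between Propositions 2.1 and 3.3.

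## REFERENCES

BARAK-PELLEG, D. and BEREND, D. (2026). "Power and Limits of Subset Selection in Statistical Estimation", arXiv:2607.03391.

BOPPANA, R. (1997). "The Average Sensitivity of Bounded-Depth Circuits", Inform. Process. Lett. 63, 257-261.

BOUSQUET, O., HANNEKE, S., MORAN, S., and ZHIVOTOVSKIY, N. (2020). "Proper Learning, Helly Number, and an Optimal SVM Bound", Proc. 33rd COLT.

BUTLER, R., DAVIES, P. L., and JHUN, M. (1993). "Asymptotics for the Minimum Covariance Determinant Estimator", Ann. Statist. 21, 1385-1400.

CROUX, C. and HAESBROECK, G. (1999). "Influence Function and Efficiency of the Minimum Covariance Determinant Scatter Matrix Estimator", J. Multivariate Anal. 71, 161-190.

DAVIES, P. L. (1992). "The Asymptotics of Rousseeuw's Minimum Volume Ellipsoid Estimator", Ann. Statist. 20, 1828-1843.

GOLDWASSER, S. and SIPSER, M. (1986). "Private Coins versus Public Coins in Interactive Proof Systems", Proc. 18th STOC, 59-68.

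HADI, A. and LUCEÑO, A. (1997). "Maximum Trimmed Likelihood Estimators: a Unified Approach, Examples, and Algorithms", Comput. Statist. Data Anal. 25, 251-272.

HAZAN, T. and JAAKKOLA, T. (2012). "On the Partition Function and Random Maximum A-Posteriori Perturbations", Proc. 29th ICML.

HÖSSJER, O. (1994). "Rank-Based Estimates in the Linear Model with High Breakdown Point", JASA 89, 149-158.

LOPUHAÄ, H. (1992). "Highly Efficient Estimators of Multivariate Location with High Breakdown Point", Ann. Statist. 20, 398-413.

MA, Y., NOWAK, R., RIGOLLET, P., ZHANG, X., and ZHU, X. (2018). "Teacher Improves Learning by Selecting a Training Subset", Proc. 21st AISTATS.

O'DONNELL, R. and WIMMER, K. (2007). "Approximation by DNF: Examples and Counterexamples", Proc. 34th ICALP, 195-206.

ROELANT, E., VAN AELST, S., and WILLEMS, G. (2009). "The Minimum Weighted Covariance Determinant Estimator", Metrika 70, 177-204.

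ROUSSEEUW, P. (1985). "Multivariate Estimation with High Breakdown Point", in: Mathematical Statistics and Applications, edited by W. Grossmann, G. Pflug, I. Vincze, and W. Wertz, Reidel, Dordrecht, 283-297.

TALAGRAND, M. (1996). "How Much Are Increasing Sets Positively Correlated?", Combinatorica 16, 243-258.
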